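\documentclass[11pt, a4paper, reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm, mathtools, mathrsfs}
\usepackage[margin=3.2cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\D}{\mathscr{D}}
\newcommand{\E}{\mathscr{E}}
\newcommand{\J}{\mathscr{J}}
\newcommand{\BN}{\mathscr{N}}
\newcommand{\Sw}{S_{\mathrm{w}}}
\newcommand{\St}{S_{\mathrm{t}}}
\newcommand{\Mw}{M_{\mathrm{w}}}
\newcommand{\Mt}{M_{\mathrm{t}}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\diff}{\,\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
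\newtheorem{cor}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title[Equi-separation in control of residual networks]{Equi-separation in long-time control of residual networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study classification by ReLU residual networks with $L$ layers, a batch-normalized linear readout and weight decay $\lambda$, viewed as an optimal control problem. For an arbitrary dataset and large $L$, we prove that every global minimizer obeys the \emph{law of equi-separation} of He and Su, in its trace form: after $k$ layers, the share of the variance of the features that lies within the classes is comparable to $\rho^k$, where $\rho^L=\frac{\lambda}{L}\log\frac{L}{\lambda}$. Earlier derivations of this empirical law were confined to linear networks and special data.
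We also determine its range of validity. With a larger error term, the law persists until $\log(1/\lambda)$ reaches $\sqrt{8L}$, and past this threshold a single layer collapses the classes by itself. For neural ODEs, the law holds and there is no threshold.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

{\small
{\bf Keywords.} Residual networks; Neural ODEs; Data separation; Neural collapse; Optimal control; Turnpike property.

{\bf AMS Subject Classification.} 68T07; 49K21; 93B05; 93C55.}

\section{Introduction}

\subsection{Motivation}
A trained deep classifier pulls the classes apart gradually, and often with striking regularity. He and Su \cite{HS} measured, after each layer, the ratio of the within-class to the between-class variability of the training features, and found that every layer multiplies it by nearly the same factor. They called this the \emph{law of equi-separation}. They singled out its mechanism as the most pressing question raised by their experiments, and asked whether it extends to neural ODEs. The law has since been derived for linear networks on nearly orthogonal or exchangeable data \cite{Yaras, Wang, Gawade}. For nonlinear networks, the only account we know of is a phenomenological one \cite{Shi}.

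In this work we prove the law for global minimizers of a nonlinear residual network, on any dataset of distinct points (see Theorem \ref{thm:main}). The guiding idea is due to Esteve-Yag\"ue and Geshkovski \cite{EG}. They obtained the sparsity of optimal controls for neural ODEs by comparing a trajectory with copies of itself run at other speeds.

\subsection{Data separation}
Consider a dataset
\begin{equation*}
\big\{x^{(i)},y^{(i)}\big\}_{i\in[n]}\subset\R^d\times[m],
\end{equation*}
where $[n]:=\{1,\ldots,n\}$. At a given layer, the features of the samples form a \emph{configuration} $\x=(\x_i)_{i\in[n]}\in(\R^d)^n$. Writing $\overline{\x}$ for its mean and $\overline{\x}_y$ for its mean over the class $y$, we set
\begin{equation*}
\Sw(\x):=\frac1n\sum_{i=1}^n\big|\x_i-\overline{\x}_{y^{(i)}}\big|^2,
\qquad
\St(\x):=\frac1n\sum_{i=1}^n|\x_i-\overline{\x}|^2,
\qquad
\D(\x):=\frac{\Sw(\x)}{\St(\x)}.
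\end{equation*}
Throughout, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are Euclidean for vectors and Frobenius for matrices. The numbers $\Sw$ and $\St-\Sw$ are the traces of the within-class and between-class covariance matrices $\Sigma_{\mathrm w}$ and $\Sigma_{\mathrm b}$. Hence $\D\in[0,1]$, and $\D/(1-\D)$ is the ratio $\Tr\Sigma_{\mathrm w}/\Tr\Sigma_{\mathrm b}$ in terms of which the law is studied in \cite{Wang, Gawade, Shi}. (The plots of \cite{HS} show a variant involving a pseudoinverse, which we do not treat; see Remark \ref{rem:index}.) The law asserts that $\log\D$ is an affine function of the layer index.

\subsection{An optimal control perspective}
We let the features evolve by the residual network (ResNet, \cite{He})
\begin{equation}\label{eq:resnet}
\begin{dcases}
\x_i^{k+1}=\x_i^k+w^k\sigma\big(a^k\x_i^k+b^k\big)+c^k &\text{ for } k\in\{0,\ldots,L-1\},\\
\x_i^0=x^{(i)},
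\end{dcases}
\end{equation}
where $\sigma(s)=\max\{s,0\}$ acts on each component. The control is $u=(w^k,a^k,b^k,c^k)_k$. The weights $w^k\in\R^{d\times p}$ and the biases $b^k\in\R^p$, $c^k\in\R^d$ are unconstrained, and the inner weights $a^k$ range over a set $\mathfrak{A}\subset\R^{p\times d}$.

The output is batch-normalized \cite{IS} and then read by a trainable matrix $P\in\R^{m\times d}$. Precisely, $\BN(\x)$ denotes the configuration obtained by centering each of the $d$ coordinates of $\x$ over the samples and dividing it by its standard deviation. Training with weight decay is the problem
\begin{equation}\label{eq:problem}
\inf_{(u,P)}\ \underbrace{\E\big(P,\BN(\x^L)\big)+\lambda\sum_{k=0}^{L-1}\big|w^k\big|^2}_{=:\J_L(u,P)},
\end{equation}
where $\lambda,\mu>0$ and
\begin{equation*}
\E(P,\z):=\frac1n\sum_{i=1}^n\loss\big(P\z_i,y^{(i)}\big)+\mu|P|^2 .
\end{equation*}
The infimum is over \emph{admissible} controls, those for which no coordinate of $\x^L$ is constant over the samples. The cost involves neither $\D$ nor the intermediate features.

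\subsection{The role of $L$}\label{sec:role}
Let us explain informally why depth should produce the law. If the dynamics are $1$--homogeneous in the control, a change of time preserves both the path of the state and the $L^1$ norm of the control. In \cite{EG}, where the penalty is that norm and the risk is integrated in time, this forces optimal controls to move at full speed and then stop. System \eqref{eq:resnet} is homogeneous in $w$ too, but \eqref{eq:problem} is quadratic in $w$ and only sees the final state. The same comparison now favors \emph{constant} speed, so that a path of length $\ell=\sum_k|w^k|$ should cost $\lambda\ell^2/L$.

We shall see that, with small layers, the length needed to bring $\D$ down to $e^{-\Lambda}$ is $\Lambda/\sqrt8+O(1)$, whatever the data. Along efficient paths $-\log\D$ is therefore proportional to arc length, and constant speed means equi-separation. The value of $\Lambda$ comes from balancing $e^{-\Lambda}$ against $\lambda\Lambda^2/(8L)$. This picture must break down once $\Lambda^2/(8L)$ exceeds $1$, because a layer with $|w^k|=1$ can be a projection.

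\subsection{Our contributions}
Our results make each of these statements rigorous.
\begin{itemize}
\item For fixed $\lambda$, the layers together lower $\log\D$ by about $\log L$. Their deviations from a common decrement, \emph{summed over all layers}, stay bounded as $L\to+\infty$. The decrement is explicit, and does not depend on the data, the width or the loss.
\smallskip
\item At the last layer, $\D$ is of order $\frac{\lambda}{L}\log\frac{L}{\lambda}$, from above and from below. This is the exact rate of variability collapse \cite{PHD} for \eqref{eq:problem}.
\smallskip
\item The law has a sharp threshold at $\log(1/\lambda)=\sqrt{8L}$, with a window of width $O(\log L)$.
\smallskip
\item The mechanism is identified. Most weights $w^k$ are close to rank two, and the classes shrink at the same geometric rate at which they move apart.
\end{itemize}

\subsection{Outline}
\textbf{Section \ref{sec:main}} contains the assumptions, Theorem \ref{thm:main}, two corollaries and a comparison with the literature. All proofs are given in \textbf{Section \ref{sec:proofs}}. \textbf{Section \ref{sec:end}} lists what is left open.

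\section{Main result}\label{sec:main}

\subsection{Setup}
The following three assumptions are in force in the whole paper, and $\mu>0$ is fixed.

\begin{assumption}[The data]
The points $x^{(i)}$ are pairwise distinct, no class is empty, $d\ge2$, and $2\le m<n$.
\end{assumption}

In particular $\D(\x^0)>0$. The classes may be unbalanced and need not be linearly separable, and $d$ may be smaller than $m$.

\begin{assumption}[The inner weights]
Every $a\in\mathfrak{A}$ has operator norm at most $1$. Moreover $p\ge d$, and $\mathfrak{A}$ contains the canonical embedding $\iota:\R^d\to\R^p$.
\end{assumption}

For $p=d$ and $\mathfrak A=\{\Id\}$ one obtains, up to translations of the features, the ResNet of \cite{EG}. If $\mathfrak A$ is the whole unit ball, each block is a two-layer perceptron of arbitrary width whose first layer is trained under a spectral constraint.

\begin{assumption}[The loss function]\label{ass:loss}
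For each $y\in[m]$, the function $\loss(\cdot,y):\R^m\to\R_+$ is convex and $C^2$, and the vectors $\nabla\loss(0,y)$ are not all equal.
\end{assumption}

Both the cross-entropy and the square loss with one-hot targets qualify.

\subsection{Main result}
Since $\BN$ is singular, the infimum in \eqref{eq:problem} might not be attained. We therefore work with a class of pairs that is never empty and contains all global minimizers.

\begin{definition}[Almost minimizers]
An admissible pair $(u,P)$ is an \emph{almost minimizer} if $\J_L(u,P)\le\inf\J_L+\lambda/L$.
\end{definition}

We set
\begin{equation}\label{eq:Lambda}
\Lambda:=\log\frac L\lambda-\log\log\frac L\lambda,
\qquad
\rho:=e^{-\Lambda/L}=\left(\frac\lambda L\log\frac L\lambda\right)^{1/L}.
\end{equation}

\begin{theorem}\label{thm:main}
There exist $\mathfrak C>0$ and $L_0$, depending only on the dataset, the loss and $\mu$, with the following property. Let $L\ge L_0$ and $\lambda\in(0,1]$, let $(u,P)$ be any almost minimizer of \eqref{eq:problem}, and write $\D_k:=\D(\x^k)$.
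\begin{enumerate}
\item[(i)] If $\lambda\ge L^{-1/10}$, then
\begin{equation}\label{eq:law}
\sum_{k=0}^{L-1}\left|\log\frac{\D_{k+1}}{\D_k}-\log\rho\right|\le\mathfrak C,
\end{equation}
and $\mathfrak C^{-1}\rho^k\le\D_k\le\mathfrak C\rho^k$ for all $k\in\{0,\ldots,L\}$.
\smallskip
\item[(ii)] If $\lambda\ge L^{3}e^{-\sqrt{8L}}$, then the sum in \eqref{eq:law} is at most $\mathfrak C\sqrt\Lambda$, and
\begin{equation*}
\mathfrak C^{-1}\,\frac\lambda L\log\frac L\lambda\le\D_L\le\mathfrak C\,\frac\lambda L\log\frac L\lambda .
\end{equation*}
\item[(iii)] If $\lambda\le L^{-3}e^{-\sqrt{8L}}$, then there is a layer $k^*$ such that $\sum_{k\ne k^*}|w^k|^2\le\mathfrak C/L$ and
\begin{equation*}
\D_k\ge\mathfrak C^{-1}\quad\text{ for } k\le k^*,
\qquad
\D_k\le\mathfrak C\lambda\quad\text{ for } k>k^*.
\end{equation*}
\end{enumerate}
\end{theorem}

The errors in (i) and (ii) should be compared with $L|\log\rho|=\Lambda$, which tends to infinity with $L$. In both cases, all layers but a vanishing fraction lower $\log\D$ by $(1+o(1))|\log\rho|$. Case (i) covers every fixed $\lambda\in(0,1]$ when $L$ is large.
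\smallskip

\textit{Sketch of the proof.}
We first show that a layer changes $\log\D$ by at most $\sqrt8\,|w^k|$ to first order, for any activation pattern. A linear hyperbolic map attains this bound. With a bounded length, the data can be brought to a position in which that map separates the classes, and its output can be bent into an optimal input for the readout. Comparing an almost minimizer with this network determines its length up to a constant, and shows that only a bounded part of the length is wasted. It remains to see that the speed $|w^k|$ is nearly constant. The Cauchy--Schwarz inequality suffices for (ii). For (i) we rescale time as in \cite{EG}. This is the delicate step, since \eqref{eq:resnet} is discrete and two layers with different biases cannot be merged into one. We compress groups of layers with Carath\'eodory's theorem, spread the result evenly over the depth, and remove the error by exact controllability. No optimality system is used.

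\subsection{Turnpike property}
In the turnpike theorems of growth theory \cite{Radner}, a path that is optimal for its final state alone spends most of its time near a ray of maximal balanced growth. Equi-separation is a phenomenon of this kind, and the turnpike can be described.

\begin{cor}[Turnpike property]\label{cor:turnpike}
In case \emph{(ii)} of Theorem \ref{thm:main}, after increasing $\mathfrak C$, there are orthonormal pairs $v_k,v_k'\in\R^d$ such that
\begin{equation*}
\sum_{k=0}^{L-1}\left|w^k-\frac{\Lambda}{4L}\big(v_k'v_k'^{\top}-v_kv_k^\top\big)(a^k)^\top\right|\le\mathfrak C\Lambda^{3/4},
\end{equation*}
whereas $\sum_k|w^k|\ge\Lambda/\sqrt8-\mathfrak C$. Moreover, for all $k\in\{0,\ldots,L\}$,
\begin{equation*}
\Big|\log\Sw(\x^k)-\frac k2\log\rho\Big|+\Big|\log\St(\x^k)+\frac k2\log\rho\Big|\le\mathfrak C\Lambda^{3/4}.
\end{equation*}
\end{cor}

Thus half of the separation comes from compressing the classes, and half from moving them apart.

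We now turn to the question of \cite{HS} on continuous depth. Replace \eqref{eq:resnet} by
\begin{equation}\label{eq:node}
\dot\x_i(t)=w(t)\sigma\big(a(t)\x_i(t)+b(t)\big)+c(t)\quad\text{ in }(0,T),\qquad\x_i(0)=x^{(i)},
\end{equation}
with $w\in L^2$, $b\in L^\infty$, $c\in L^1$, and $a$ measurable with values in $\mathfrak A$. The cost is $\E(P,\BN(\x(T)))+\lambda\int_0^T|w|^2\diff t$. Almost minimizers and $\Lambda$ are defined as before, with $T$ in place of $L$.

\begin{cor}[Neural ODEs]\label{cor:node}
There is $\mathfrak C>0$, depending only on the dataset, the loss and $\mu$, such that if $T/\lambda\ge\mathfrak C$, then every almost minimizer for \eqref{eq:node} satisfies
\begin{equation*}
\int_0^T\left|\frac{\mathrm d}{\mathrm dt}\log\D(\x(t))+\frac\Lambda T\right|\diff t\le\mathfrak C .
\end{equation*}
\end{cor}

\subsection{Discussion}
We comment on the scope of these statements.

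\begin{remark}[The index]\label{rem:index}
In case (i), $\D_k\le\frac12$ once $k\ge\log(2\mathfrak C)L/\Lambda$. So $\Tr\Sigma_{\mathrm w}/\Tr\Sigma_{\mathrm b}$ is comparable to $\rho^k$ outside a vanishing initial fraction of the layers. Some restriction is needed, as the class means of the input may coincide. The same then holds for $\Tr\big(\Sigma_{\mathrm w}(\Sigma_{\mathrm b}+\eta\Tr(\Sigma_{\mathrm b})\Id)^{-1}\big)$ with any fixed $\eta>0$. We prove nothing about the index $\Tr(\Sigma_{\mathrm w}\Sigma_{\mathrm b}^+)$ of \cite{HS}, which is discontinuous where the rank of $\Sigma_{\mathrm b}$ drops.
\end{remark}

\begin{remark}[Normalization]
The experiments of \cite{HS} did not display the law without batch normalization. In our proof, normalization and the penalty on $P$ together make the cost sensitive to the within-class variance in all $d$ directions (Lemma \ref{lem:readout}). Some such ingredient is necessary. For the square loss with a fixed surjective $P$, no normalization and $d>m$, the risk vanishes at a configuration of distinct points. Lemma \ref{lem:steer} and \eqref{eq:split} then give $\sum_k|w^k|^2=O(1/L)$ for almost minimizers, and $\D_k$ stays bounded away from $0$ by Lemma \ref{lem:speed}.

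Our map $\BN$ has no trainable scale and no stabilizing constant. One may, in addition, center the features and divide them by $\sqrt{\St}$ after every block. By homogeneity of $\sigma$, this only reparametrizes the biases.
\end{remark}

\begin{remark}[Dependence on the data]
The data enter only through $\mathfrak C$ and $L_0$, which we have not tried to optimize. These constants include the length needed to untangle the classes. For a hard dataset that length is large, and the estimates are informative only when $\Lambda$ is larger still.
\end{remark}

\subsection{Related work}
The closest results concern linear networks without skip connections. Geometric compression across layers is proved in \cite{Yaras, Wang} for (nearly) orthogonal inputs, and for weights with the balanced, low-rank structure that gradient descent produces from an orthogonal initialization. An exact geometric law is derived in \cite{Gawade} from the kernel equations of Bayesian linear networks with an exchangeable input kernel; general inputs and nonlinear networks are left open there. For nonlinear networks, \cite{Shi} proposes a mechanical analogy, and \cite{WGZ} proves that the trace ratio is monotone under the assumption that features move on straight lines.

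S\'uken\'ik, Lampert and Mondelli \cite{SLM} prove that global minimizers of deep ResNets and transformers with layer normalization approach collapse in the last layer, with an upper bound on the rate. For our architecture, Theorem \ref{thm:main} gives matching upper and lower bounds, at every layer. The effect of batch normalization and weight decay on the last layer is studied in \cite{PC}.

Several of our tools are borrowed. Time rescaling of neural ODEs appears in \cite{EGPZ} and, on subintervals, in \cite{EG}. That splitting a residual layer lowers its quadratic cost is used in \cite{Boix, SLM}, and the near constancy of the weight norms of optimal ResNets was noted in a kernel setting in \cite{Owhadi}. Steering points by ReLU shears follows \cite{LLS, RZ}. Our use of Carath\'eodory's theorem is in the tradition of relaxed controls \cite{Gam}, and summing the defects in a one-step growth bound is the argument of \cite{Radner}.

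\section{Proofs}\label{sec:proofs}

Section \ref{sec:prelim} contains two estimates and the discrete change of time. Theorem \ref{thm:main} is proved in Section \ref{sec:proof}, and the corollaries in Section \ref{sec:cor}. The letter $C$, and the constants implied by $O(\cdot)$, depend only on the dataset, the loss and $\mu$, and may change from line to line. The same dependence is meant when we say that $L$ is large.

\subsection{Preliminary results}\label{sec:prelim}
A \emph{layer} is a map $\xi\mapsto\xi+w\sigma(a\xi+b)+c$ on $\R^d$ with $a\in\mathfrak A$, and its \emph{size} is $|w|$. It acts on configurations point by point. We use the following facts freely.
\begin{itemize}
\item A layer of size $h$ is the identity plus an $h$--Lipschitz map. Composing it with translations, or conjugating it by a dilation, gives a layer of the same size.
\item On a bounded set, a linear map $\Id+B$ agrees with a layer of size $|B|$: take $a=\iota$, $w=B\iota^\top$, $b$ with large entries, and $c=-wb$.
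\item A \emph{shear} is a map $\xi\mapsto\xi+\alpha\sigma(\langle\xi,e_j\rangle+\beta)e_l+c$ with $j\ne l$. It is a layer of size $|\alpha|$. For every $N\ge1$ it is also a composition of $N$ shears of size $|\alpha|/N$.
\end{itemize}
For a control $u$ we write
\begin{equation*}
h_k:=|w^k|,\qquad\ell(u):=\sum_{k}h_k,\qquad Q(u):=\sum_kh_k^2,
\end{equation*}
so that $\ell^2\le LQ$. We begin with the sharp bound on what one layer can do.

\begin{lemma}\label{lem:speed}
Let $\Sw(\x)>0$, and let $\x'$ be the image of $\x$ under a layer with weight $w$ and size $h<1$. Then $\Sw(\x')>0$, and
\begin{equation}\label{eq:crude}
\left|\log\frac{\D(\x')}{\D(\x)}\right|\le2\log\frac{1+h}{1-h}.
\end{equation}
If $h\le\frac34$, then
\begin{equation}\label{eq:speed}
\left|\log\frac{\D(\x')}{\D(\x)}\right|\le\sqrt8\,h+Ch^2 .
\end{equation}
\end{lemma}

\begin{proof}
If $n_y$ is the cardinality of the class $y$, then
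\begin{equation*}
\St(\x)=\frac1{2n^2}\sum_{i,j}|\x_i-\x_j|^2,
\qquad
\Sw(\x)=\frac1{2n}\sum_{i,j\colon y^{(i)}=y^{(j)}}\frac{|\x_i-\x_j|^2}{n_{y^{(i)}}} .
\end{equation*}
Dividing the terms of each sum by their total defines two probability measures $\pi_{\mathrm t},\pi_{\mathrm w}$ on the pairs $(i,j)$ with $\x_i\ne\x_j$. To such a pair we attach
\begin{equation*}
v:=\frac{\x_i-\x_j}{|\x_i-\x_j|},
\qquad
q:=\frac{\sigma(a\x_i+b)-\sigma(a\x_j+b)}{|\x_i-\x_j|},
\qquad
r:=av-q .
\end{equation*}
As the slopes of $\sigma$ lie in $[0,1]$, each entry of $q$ lies between $0$ and the corresponding entry of $av$. So $\langle q,r\rangle\ge0$, and
\begin{equation}\label{eq:firm}
|q|^2+|r|^2\le|av|^2\le1 .
\end{equation}
For $\bullet\in\{\mathrm t,\mathrm w\}$, set $M_\bullet:=\mathbb E_{\pi_\bullet}[vq^\top]$. Equal points have equal images, hence
\begin{equation*}
\frac{S_\bullet(\x')}{S_\bullet(\x)}=\mathbb E_{\pi_\bullet}|v+wq|^2=1+2\langle w,M_\bullet\rangle+\mathbb E_{\pi_\bullet}|wq|^2 .
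\end{equation*}
This ratio lies in $[(1-h)^2,(1+h)^2]$, which gives \eqref{eq:crude}. For $h\le\frac34$ it is at least $\frac1{16}$, and therefore
\begin{equation}\label{eq:expansion}
\log\frac{S_\bullet(\x')}{S_\bullet(\x)}=2\langle w,M_\bullet\rangle+O(h^2).
\end{equation}
So \eqref{eq:speed} follows if $|\Mt-\Mw|\le\sqrt2$. By convexity, it is enough to prove $|v'q'^\top-vq^\top|\le\sqrt2$ for the triples $(v,q,r)$ and $(v',q',r')$ attached to any two pairs.

Let $\kappa:=\langle v,v'\rangle$. We have $\langle q,q'\rangle=\langle av,av'\rangle-\langle r,q'\rangle-\langle av,r'\rangle$. Together with \eqref{eq:firm}, this yields
\begin{align*}
|v'q'^\top-vq^\top|^2&=|q|^2+|q'|^2-2\kappa\langle q,q'\rangle\\
&\le\Big(|av|^2+|av'|^2-2\kappa\langle av,av'\rangle\Big)-|r|^2-|r'|^2+2|\kappa|\big(|r||q'|+|r'|\big).
\end{align*}
The first bracket equals $|(v'v'^\top-vv^\top)a^\top|^2$, which is at most $|v'v'^\top-vv^\top|^2=2-2\kappa^2$. Also $|q'|\le1-\frac12|r'|^2$ by \eqref{eq:firm}. Completing the squares,
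\begin{equation}\label{eq:key}
|v'q'^\top-vq^\top|^2\le2-\big(|r|-|\kappa|\big)^2-\big(|r'|-|\kappa|\big)^2-|\kappa||r||r'|^2,
\end{equation}
and the right-hand side is at most $2$.
\end{proof}

Next comes the readout. Let $\mathcal Z$ be the compact set of configurations in which each coordinate has mean $0$ and variance $1$. Since $\E\ge\mu|P|^2$, the function $\E$ attains its minimum $\E_*$ over $\R^{m\times d}\times\mathcal Z$. We fix a minimizer $(P_*,\z^*)$.

\begin{lemma}\label{lem:readout}
There is $c_0>0$ such that, for all $P$ and all $\x$ with no constant coordinate,
\begin{equation}\label{eq:coercive}
\E(P,\BN(\x))\ge\E_*+c_0\,\D(\x).
\end{equation}
In particular $\z^*$ is constant on each class. Moreover, for $\x$ in a neighborhood of $\z^*$,
\begin{equation}\label{eq:quadratic}
\E(P_*,\BN(\x))\le\E_*+C\max_i|\x_i-\z_i^*|^2 .
\end{equation}
\end{lemma}

\begin{proof}
For $\z\in\mathcal Z$, let $\zeta_j\in\R^n$ be its $j$-th coordinate, $\delta_j\in[0,1]$ the within-class variance of $\zeta_j$, and $P_j$ the $j$-th column of $P$.

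\textit{Step 1.} We claim that at a minimizer of $\E$, no column of $P$ vanishes. If $P=0$ at a minimizer, then $(0,\z)$ is a minimizer for every $\z\in\mathcal Z$. Differentiating in $P$ gives $\sum_i\zeta(i)\nabla\loss(0,y^{(i)})=0$ for every $\zeta\in\R^n$ of mean zero, contrary to Assumption \ref{ass:loss}. So some column $P_l$ is nonzero. If $P_j=0$, replace $\zeta_j$ by $\zeta_l$, and both $P_j$ and $P_l$ by $P_l/2$. This preserves every $P\z_i$ and lowers $|P|$, a contradiction.

The sublevel sets of $\E$ being compact, there is then $c_1>0$ such that every $(P,\z)$ satisfies $\E(P,\z)\ge\E_*+c_1$ or $\min_j|P_j|^2\ge c_1$.

\textit{Step 2.} Averaging $\zeta_j$ over each class gives a vector of mean $0$ and variance $1-\delta_j$. Write it as $\sqrt{1-\delta_j}\,\zeta_j'$, with $\zeta_j'$ of mean $0$ and variance $1$, and put $P_j':=\sqrt{1-\delta_j}\,P_j$. Then $\z'\in\mathcal Z$ and $P'\z_i'=P\overline{\z}_{y^{(i)}}$. Jensen's inequality on each class gives
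\begin{equation*}
\E(P,\z)\ge\E(P',\z')+\mu\sum_{j=1}^d\delta_j|P_j|^2\ge\E_*+\mu\sum_{j=1}^d\delta_j|P_j|^2 .
\end{equation*}
By Step 1, $\E(P,\z)\ge\E_*+c_1\min\{1,\mu\}\max_j\delta_j$. If $\z=\BN(\x)$, then $\D(\x)$ is the average of the $\delta_j$, weighted by the variances of the coordinates of $\x$. This proves \eqref{eq:coercive}. Finally, $\x\mapsto\E(P_*,\BN(\x))$ is $C^2$ near $\z^*$ and minimal at $\z^*$, whence \eqref{eq:quadratic}.
\end{proof}

We now address the change of time, starting with a way of distributing work among layers. Suppose we are given at most $R<L$ positive numbers $\alpha_j$ whose sum is at most $s$. Put $h:=s/(L-R)$, and allot to the $j$-th number $N_j:=\lceil\alpha_j/h\rceil$ layers of size $\alpha_j/N_j\le h$. Then
\begin{equation}\label{eq:split}
\sum_jN_j\le L,
\qquad
\sum_jN_j\Big(\frac{\alpha_j}{N_j}\Big)^2\le\frac{s^2}{L-R}.
\end{equation}
Unused layers are set equal to the identity. The next statement is a discrete counterpart of the rescaling in \cite[Lemmas 3.1 and 3.2]{EG}.

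\begin{proposition}\label{prop:rescale}
Let $L$ be large, and let $u$ be a control with $\sqrt{LQ(u)}\le\frac25\log L$. Then there is a control $\widetilde u$, also with $L$ layers, which has the same output $\x^L$ and satisfies
\begin{equation*}
LQ(\widetilde u)\le\ell(u)^2+1 .
\end{equation*}
\end{proposition}

To match the outputs exactly, we rely on the following controllability estimate. Its constants do not depend on the positions of the points.

\begin{lemma}\label{lem:steer}
Let $2\le\nu\le n$ and $\delta,\eta>0$. Let $(\xi_i)_{i\in[\nu]}$ and $(\xi_i')_{i\in[\nu]}$ be two families in $\R^d$, in each of which the mutual distances are at least $\delta$, and suppose that $|\xi_i-\xi_i'|\le\eta\delta$ for all $i$. Then for every $\tau\in(0,1]$, some composition of at most $C$ shears, of total size at most $C(\tau+\eta/\tau)$, sends each $\xi_i$ to $\xi_i'$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:rescale}]
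Write $\ell=\ell(u)$ and $Q=Q(u)$, and note that $e^{2\ell}\le L^{4/5}$. The translated features $\xi_i^k:=\x_i^k-\x_1^k$ satisfy $\xi_i^{k+1}=\xi_i^k+f_k(\xi_i^k)$, where
\begin{equation*}
f_k(\xi):=w^k\Big(\sigma\big(a^k\xi+a^k\x_1^k+b^k\big)-\sigma\big(a^k\x_1^k+b^k\big)\Big).
\end{equation*}
The map $f_k$ is $h_k$--Lipschitz and vanishes at $0$, and $\Id+tf_k$ is a layer of size $th_k$ for $t\ge0$. It suffices to steer $\xi^0$ to $\xi^L$. We let $f_k$ act on configurations point by point, and use the norm $\|\xi\|:=\max_i|\xi_i|$.

\textit{Step 1.} Cut $\{0,\ldots,L-1\}$ into $J\le2L^{9/10}$ consecutive windows $I_1,\ldots,I_J$, each with at most $2L^{1/10}$ elements. Let $H_j:=\sum_{k\in I_j}h_k$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:windows}
\sum_jH_j^2\le2L^{1/10}Q\le L^{-9/10}\log^2L .
\end{equation}
Let $\xi^{(j)}$ be the configuration entering the window $I_j$. Apply Carath\'eodory's theorem for cones to the vectors $(f_k(\xi^{(j)}),h_k)\in\R^{nd+1}$, $k\in I_j$. It provides numbers $t_k\ge0$, at most $nd+1$ of them nonzero in each window, such that
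\begin{equation}\label{eq:cara}
\sum_{k\in I_j}t_kf_k\big(\xi^{(j)}\big)=\sum_{k\in I_j}f_k\big(\xi^{(j)}\big),
\qquad
\sum_{k\in I_j}t_kh_k=H_j .
\end{equation}
Let $R_0$ be the bound on the number of shears in Lemma \ref{lem:steer}, and set
\begin{equation*}
s:=\ell+L^{-1/30},\qquad R:=(nd+1)J+R_0,\qquad h:=\frac{s}{L-R}.
\end{equation*}
We form a new network. The $k$-th layer is deleted if $t_kh_k=0$, and is otherwise replaced by $N_k:=\lceil t_kh_k/h\rceil$ copies of $\Id+(t_k/N_k)f_k$.

\textit{Step 2.} Consider any composition $\Psi$ of maps $\Id+g_l$, where $g_l(0)=0$ and the Lipschitz constants of the $g_l$ add up to at most $H$. Then $\Psi$ is $e^H$--Lipschitz and fixes $0$, and each partial composition moves $\xi$ by at most $(e^H-1)\|\xi\|$. Consequently
\begin{equation*}
\Big\|\Psi(\xi)-\xi-\sum_lg_l(\xi)\Big\|\le H^2e^H\|\xi\| .
\end{equation*}
This applies, with $H=H_j$, to the $j$-th window of both networks. By \eqref{eq:cara}, the two images of $\xi^{(j)}$ differ by at most
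\begin{equation*}
2H_j^2e^{H_j}\big\|\xi^{(j)}\big\|\le2H_j^2e^{H_1+\cdots+H_j}\|\xi^0\| .
\end{equation*}
The later windows of the new network amplify this error by at most $e^{H_{j+1}+\cdots+H_J}$. Summing over $j$ and using \eqref{eq:windows}, the output $\widetilde\xi$ of the new network satisfies
\begin{equation*}
\big\|\widetilde\xi-\xi^L\big\|\le Ce^{\ell}L^{-9/10}\log^2L .
\end{equation*}

\textit{Step 3.} For large $L$, the sizes of the layers in either network are at most $\frac12$, their sum is $\ell$, and the sum of their squares is at most $1$. Since $1-t\ge e^{-t-t^2}$ on $[0,\frac12]$, the mutual distances in $\widetilde\xi$ and in $\xi^L$ are at least
\begin{equation*}
\delta:=e^{-\ell-1}\min_{i\ne j}\big|x^{(i)}-x^{(j)}\big| .
\end{equation*}
As $e^{2\ell}\le L^{4/5}$, Lemma \ref{lem:steer} applies with $\eta=CL^{-1/10}\log^2L$ and $\tau=L^{-1/20}$. It steers $\widetilde\xi$ to $\xi^L$ with at most $R_0$ shears, whose total size is at most $L^{-1/30}$ for large $L$. We append them to the new network, dividing a shear of size $\alpha$ into $\lceil\alpha/h\rceil$ equal ones. By \eqref{eq:split}, at most $L$ layers are used in all, and
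\begin{equation*}
LQ(\widetilde u)\le\frac{(\ell+L^{-1/30})^2}{1-CL^{-1/10}}\le\ell^2+1
\end{equation*}
for large $L$, because $\ell\le\log L$.
\end{proof}

It remains to prove the controllability estimate.

\begin{proof}[Proof of Lemma \ref{lem:steer}]
\textit{Step 1.} We first separate the points along two coordinates. Let $\varepsilon:=1/(8dn^2)$, let $\Delta\in\R^d$ be a unit vector, and consider the set of $(\theta_2,\ldots,\theta_d)\in[0,1]^{d-1}$ for which
\begin{equation*}
\Big|\Delta_1+\tau\sum_{j\ne1}\theta_j\Delta_j\Big|<\varepsilon\tau .
\end{equation*}
If $\max_{j\ne1}|\Delta_j|\le1/(4d)$, the left-hand side is at least $\frac12$ and the set is empty. Otherwise it has measure at most $8d\varepsilon=n^{-2}$, by Fubini's theorem. Up to sign, the two families have fewer than $n^2$ difference vectors in total. Hence, for some $\theta$, the linear map
\begin{equation*}
G_1:=\Id+\tau\sum_{j\ne1}\theta_je_1e_j^\top
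\end{equation*}
makes the first coordinates within each family differ by at least $\varepsilon\tau\delta$. Repeating the argument for the image families and the second coordinate gives a map $G_2$, which leaves the first coordinate unchanged.

The maps $G_1^{\pm1}$ and $G_2^{\pm1}$ have operator norm at most $1+\sqrt d$. On bounded sets, each is a composition of $d-1$ shears of size at most $\tau$. So, with $G:=G_2G_1$, we have $|G\xi_i-G\xi_i'|\le C\eta\delta$. Within each of the families $(G\xi_i)$ and $(G\xi_i')$, the first coordinates are $\tau\delta/C$--separated, and so are the second coordinates.

\textit{Step 2.} Let $t_1<\cdots<t_\nu$ be $\tau\delta/C$--separated, and prescribe values of modulus at most $C\eta\delta$ at these nodes. The piecewise affine interpolant $\varphi$ has slopes of modulus at most $C\eta/\tau$. On $[t_1,t_\nu]$ it can thus be written as
\begin{equation*}
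\varphi(t)=\varphi(t_1)+\sum_{i<\nu}\alpha_i\sigma(t-t_i),\qquad|\alpha_i|\le C\eta/\tau .
\end{equation*}
Adding $\varphi$ of one coordinate to another coordinate therefore takes $\nu-1$ shears of total size at most $C\eta/\tau$.

Now apply $G$ to the points $\xi_i$. By adding functions of the first coordinate, make the coordinates $2,\ldots,d$ equal to those of $G\xi_i'$. The second coordinates are then separated, and adding a function of the second coordinate corrects the first. Finally, apply $G^{-1}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We begin with two preparations. The configuration $\z^*$ is constant on each class and takes $\nu\ge2$ distinct values. Number these values, and let $\gamma_i\in[\nu]$ be the number of $\z_i^*$. Lemma \ref{lem:steer} with $\tau=1$ gives finite compositions of shears $\Phi_0$ and $\Phi_1$, independent of $L$ and $\lambda$, such that
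\begin{equation}\label{eq:ramps}
\Phi_0\big(x^{(i)}\big)=\gamma_ie_1+ie_2,
\qquad
\Phi_1(\gamma_ie_1)=\z_i^*
\qquad\text{ for } i\in[n].
\end{equation}

Next, write $\ell=\ell(u)$ and $Q=Q(u)$ for the given almost minimizer, and let $k^*$ be a layer of maximal size $h_*$. If $Q\le\frac98$, all other layers have size at most $\sqrt{Q/2}\le\frac34$. Using \eqref{eq:speed} and the Cauchy--Schwarz inequality for these, and \eqref{eq:crude} for $k^*$, we find
\begin{equation}\label{eq:onelayer}
\log\frac1{\D_L}\le\sqrt{8L(Q-h_*^2)}+2\log L+C
\qquad\text{ if } Q\le\frac98\text{ and }h_*\le1-\frac1L .
\end{equation}

\textbf{Proof of (ii).} By \eqref{eq:Lambda} and the hypothesis on $\lambda$,
\begin{equation}\label{eq:range}
\frac12\log L\le\Lambda\le\sqrt{8L}-2\log L,
\qquad
\frac{\lambda\Lambda}{L}\le e^{-\Lambda}\le\frac{2\lambda\Lambda}{L}.
\end{equation}

\textit{Step 1. A competitor.} We apply \eqref{eq:split} to the sizes of the shears in $\Phi_0$ and $\Phi_1$, together with the number $\Lambda/\sqrt8$. Thus $R\le C$ and $s=\Lambda/\sqrt8+O(1)$. Let $N$ be the number of layers allotted to $\Lambda/\sqrt8$. We place them between $\Phi_0$ and $\Phi_1$, and let each act on the features as
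\begin{equation*}
\Id+t\big(e_1e_1^\top-e_2e_2^\top\big),\qquad t:=\frac{\Lambda}{4N}.
\end{equation*}
Its size is $\sqrt2\,t=\Lambda/(\sqrt8N)$, as required, and $t\le s/(L-R)<1$ for large $L$. After these layers, the $i$-th feature is
\begin{equation*}
(1+t)^N\big(\gamma_ie_1+\omega\,ie_2\big),\qquad\omega:=\Big(\frac{1-t}{1+t}\Big)^N\le e^{-2tN}=e^{-\Lambda/2}.
\end{equation*}
We conjugate $\Phi_1$ by the dilation of ratio $(1+t)^N$, so that the output is $(1+t)^N\Phi_1(\gamma_ie_1+\omega\,ie_2)$. Since $\Phi_1$ is Lipschitz, this is a multiple of a configuration within $C\omega$ of $\z^*$. For large $L$ the competitor is therefore admissible. As $\BN$ is invariant under dilations, \eqref{eq:quadratic}, \eqref{eq:split} and \eqref{eq:range} give
\begin{equation*}
\inf\J_L\le\E_*+Ce^{-\Lambda}+\frac{\lambda s^2}{L-R}\le\E_*+\frac\lambda L\Big(\frac{\Lambda^2}8+C\Lambda\Big).
\end{equation*}
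On the other hand, $\J_L(u,P)\ge\E_*+c_0\D_L+\lambda Q$ by \eqref{eq:coercive}. We multiply by $L/\lambda\ge\Lambda e^\Lambda$, and obtain
\begin{equation}\label{eq:budget}
c_0\Lambda e^{\Lambda}\D_L+LQ\le\frac{\Lambda^2}8+C\Lambda .
\end{equation}

\textit{Step 2. No layer is large.} By \eqref{eq:budget}, $8LQ\le A^2$ for some $A=\Lambda+C$. By \eqref{eq:range}, $A\le\sqrt{8L}-1$ for large $L$. So $h_*\le\sqrt Q\le1-1/L$, and \eqref{eq:onelayer} applies. Estimate \eqref{eq:budget} also gives $\D_L\le C\Lambda e^{-\Lambda}$, hence $\log(1/\D_L)\ge\Lambda-\log L-C$. If we had $h_*>\frac34$, then
\begin{equation*}
\Lambda-3\log L-C\le\sqrt{A^2-4L}\le A-\frac{2L}{A}\le\Lambda+C-\sqrt{L/2},
\end{equation*}
which is false for large $L$. Thus \eqref{eq:speed} holds for every layer. Setting $g_k:=\log(\D_k/\D_{k+1})$, we have, for some fixed constant $C_1$,
\begin{equation}\label{eq:defect}
\sqrt8\,h_k+C_1h_k^2-g_k\ge0\qquad\text{ for all } k.
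\end{equation}

\textit{Step 3. The length.} Write $\D_L=e^{-\Lambda+\beta}$. Summing \eqref{eq:defect}, and using $Q\le1$, gives $\sqrt8\,\ell\ge\Lambda-\beta-C$. Therefore
\begin{equation*}
LQ\ge\ell^2\ge\frac{\Lambda^2}8+\frac\Lambda4\big(\sqrt8\,\ell-\Lambda\big)\ge\frac{\Lambda^2}8-\frac\Lambda4(\beta+C).
\end{equation*}
Inserted in \eqref{eq:budget}, this yields $c_0e^\beta\le\beta/4+C$, and so $|\beta|\le C$. This is the two-sided bound on $\D_L$. Since also $\sqrt8\,\ell\le\sqrt{8LQ}\le\Lambda+C$, we conclude that
\begin{equation}\label{eq:length}
\big|\sqrt8\,\ell-\Lambda\big|\le C,
\qquad
LQ-\ell^2\le C\Lambda .
\end{equation}

\textit{Step 4. The law.} The nonnegative numbers in \eqref{eq:defect} add up to $\sqrt8\,\ell+C_1Q-\log(\D_0/\D_L)$, which is bounded by Step 3. Hence
\begin{equation}\label{eq:waste}
\sum_k\big|g_k-\sqrt8\,h_k\big|\le C .
\end{equation}
By the Cauchy--Schwarz inequality,
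\begin{equation}\label{eq:variance}
\sum_k\Big|h_k-\frac\ell L\Big|\le\bigg(L\sum_k\Big(h_k-\frac\ell L\Big)^2\bigg)^{1/2}=\sqrt{LQ-\ell^2}.
\end{equation}
Combining \eqref{eq:waste}, \eqref{eq:variance} and the first bound in \eqref{eq:length},
\begin{equation}\label{eq:final}
\sum_k\Big|g_k-\frac\Lambda L\Big|\le C+\sqrt{8(LQ-\ell^2)} .
\end{equation}
The left-hand side is the sum in \eqref{eq:law}. The second bound in \eqref{eq:length} completes the proof of (ii).

\textbf{Proof of (i).} For large $L$, the hypothesis of (ii) is satisfied, so \eqref{eq:final} holds. Now $\Lambda\le\frac{11}{10}\log L$, and $\frac{11}{10\sqrt8}<\frac25$. So $\sqrt{LQ}\le(\Lambda+C)/\sqrt8\le\frac25\log L$ for large $L$. Let $\widetilde u$ be given by Proposition \ref{prop:rescale}. It has the same output as $u$, so it is admissible, and
\begin{equation*}
\lambda\big(Q-Q(\widetilde u)\big)=\J_L(u,P)-\J_L(\widetilde u,P)\le\frac\lambda L .
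\end{equation*}
Hence $LQ-\ell^2\le2$, and \eqref{eq:final} becomes \eqref{eq:law}. The bounds on $\D_k$ follow by summing over the first $k$ layers.

\textbf{Proof of (iii).} We use another competitor: first $\Phi_0$, then one layer of size $1$ acting as the projection $\Id-e_2e_2^\top$, and then $\Phi_1$. The shears are spread over the other $L-1$ layers as in \eqref{eq:split}. By \eqref{eq:ramps}, the output is exactly $\z^*$. With \eqref{eq:coercive}, we obtain
\begin{equation*}
\frac{c_0}{\lambda}\D_L+Q\le1+\frac CL .
\end{equation*}
In particular $\D_L\le C\lambda$. If $h_*\le1-1/L$, then \eqref{eq:onelayer} and the hypothesis on $\lambda$ give
\begin{equation*}
\sqrt{8L}+3\log L-C\le\log\frac1{\D_L}\le\sqrt{8L}+2\log L+C,
\end{equation*}
which is false for large $L$. So $h_*>1-1/L$. It follows that $\sum_{k\ne k^*}h_k^2\le C/L$, and hence $\sum_{k\ne k^*}h_k\le C$. By \eqref{eq:speed}, $\D_k\ge\D_0/C$ for $k\le k^*$. For $k>k^*$, either $\D_k=0$, or \eqref{eq:speed} gives $\D_k\le C\D_L\le C\lambda$.
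\end{proof}

\subsection{Proofs of the corollaries}\label{sec:cor}

\begin{proof}[Proof of Corollary \ref{cor:turnpike}]
The bound on $\sum_k|w^k|$ is in \eqref{eq:length}. For a layer with $h_k>0$, take the matrices $\Mt,\Mw$ from the proof of Lemma \ref{lem:speed}, and define $\vartheta_k\in[0,2]$ by
\begin{equation*}
\langle w^k,\Mt-\Mw\rangle=\sqrt2\,h_k(1-\vartheta_k).
\end{equation*}
If $h_k=0$, let $\vartheta_k=0$ and choose the orthonormal pair arbitrarily. By \eqref{eq:expansion} and \eqref{eq:waste}, $\sum_kh_k\vartheta_k\le C$. H\"older's inequality then gives
\begin{equation}\label{eq:holder}
\sum_kh_k\vartheta_k^{1/4}\le C\ell^{3/4}\le C\Lambda^{3/4}.
\end{equation}

Fix a layer with $h_k>0$, drop the index $k$, and put $M:=\Mt-\Mw$. Then
\begin{equation*}
\Big|\frac wh-\frac M{\sqrt2}\Big|^2+\frac12\big(2-|M|^2\big)=2\vartheta,
\end{equation*}
and both terms on the left are nonnegative. Draw $(v,q,r)$ from $\pi_{\mathrm w}$ and, independently, $(v',q',r')$ from $\pi_{\mathrm t}$. With $X:=v'q'^\top-vq^\top$,
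\begin{equation*}
\mathbb E\Big[\big(2-|X|^2\big)+|vq^\top-\Mw|^2+|v'q'^\top-\Mt|^2\Big]=2-|M|^2\le4\vartheta .
\end{equation*}
Fix an outcome for which the three nonnegative terms are each at most $4\vartheta$. By \eqref{eq:key}, $|r|$ and $|r'|$ are within $2\sqrt\vartheta$ of $|\kappa|$, and $|\kappa||r||r'|^2\le4\vartheta$. Hence $|\kappa|,|r|,|r'|=O(\vartheta^{1/4})$, and
\begin{equation*}
w=\frac h{\sqrt2}X+O\big(h\vartheta^{1/2}\big)=\frac h{\sqrt2}\big(v'v'^\top-vv^\top\big)a^\top+O\big(h\vartheta^{1/4}\big).
\end{equation*}
Moving $v'$ by $O(|\kappa|)$ makes the pair orthonormal. Summing over the layers with \eqref{eq:holder}, \eqref{eq:variance} and \eqref{eq:length} proves the first estimate.

Next, $|q|^2+|q'|^2=|X|^2+2\kappa\langle q,q'\rangle\ge2-C\vartheta^{1/4}$, while $|q|,|q'|\le1$. Therefore
\begin{equation*}
\langle w,\Mt+\Mw\rangle=\frac h{\sqrt2}\big(|q'|^2-|q|^2\big)+O\big(h\vartheta^{1/2}\big)=O\big(h\vartheta^{1/4}\big).
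\end{equation*}
By \eqref{eq:expansion} and \eqref{eq:holder}, $\log\Sw(\x^k)+\log\St(\x^k)=O(\Lambda^{3/4})$ for all $k$. The difference of these two logarithms is $k\log\rho+O(\sqrt\Lambda)$ by Theorem \ref{thm:main}, and the second estimate follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:node}]
Let $\ell:=\int_0^T|w|\diff t$, $Q:=\int_0^T|w|^2\diff t$ and $g:=-\frac{\mathrm d}{\mathrm dt}\log\D(\x(t))$. The points $\x_i(t)$ remain distinct, by uniqueness. The computation in Lemma \ref{lem:speed} gives $g=2\langle w,\Mt-\Mw\rangle\le\sqrt8\,|w|$ almost everywhere. This is \eqref{eq:defect} with $C_1=0$, and it needs no bound on $|w|$.

A shear of size $\alpha$ is a flow map of \eqref{eq:node} for a control of length $\alpha$. On bounded sets, so is $\exp\big(\frac\Lambda4(e_1e_1^\top-e_2e_2^\top)\big)$, with length $\Lambda/\sqrt8$. Running the competitor from Step 1 of the proof of (ii) at constant speed thus costs $\lambda(\Lambda/\sqrt8+O(1))^2/T$ in weight decay, and gives \eqref{eq:budget} with $T$ in place of $L$. Steps 3 and 4 use only \eqref{eq:budget}, \eqref{eq:defect} and the boundedness of $C_1Q$. With integrals instead of sums, they yield
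\begin{equation*}
\int_0^T\Big|g-\frac\Lambda T\Big|\diff t\le C+\sqrt{8(TQ-\ell^2)} .
\end{equation*}
For $\varepsilon>0$, take $\phi(t):=T(\ell+\varepsilon T)^{-1}\int_0^t(|w|+\varepsilon)$ as a new time, and use the control $(w/\dot\phi,a,b,c/\dot\phi)\circ\phi^{-1}$. The final state is unchanged, and the new weight has norm at most $\ell/T+\varepsilon$. Almost minimality gives $TQ\le(\ell+\varepsilon T)^2+1$. Letting $\varepsilon\to0$, we get $TQ-\ell^2\le1$.
\end{proof}

\section{Concluding remarks}\label{sec:end}

\subsection{Epilogue}
For the networks considered here, equi-separation follows from two facts. The logarithm of the separation index is, up to a bounded error, proportional to arc length along any efficient path towards collapse. Weight decay makes optimal networks travel that path at constant speed. The law ends when the cost of the whole path reaches that of a single projection.

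\subsection{Outlook} Three questions seem natural.
\begin{enumerate}
\item[\textbf{1.}] The behavior of $\Tr(\Sigma_{\mathrm w}\Sigma_{\mathrm b}^+)$ along minimizers is open. It depends on the small eigenvalues of $\Sigma_{\mathrm b}$ and on the angles between the two covariance matrices, which our estimates do not resolve.
\smallskip
\item[\textbf{2.}] We describe near-optimal networks and say nothing about whether training finds them. The experiments of \cite{Shi} show that the profile reached in practice depends on the noise in the algorithm.
\smallskip
\item[\textbf{3.}] If each block is followed by coordinatewise batch normalization or by layer normalization, the continuous-time dynamics remain homogeneous in $w$, so time can still be rescaled. What is missing is the sharp analogue of Lemma \ref{lem:speed}.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{Boix} E. Boix-Adser\`a, \emph{On the inductive bias of infinite-depth ResNets and the bottleneck rank}, preprint (2025).

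\bibitem{EGPZ} C. Esteve, B. Geshkovski, D. Pighin and E. Zuazua, \emph{Large-time asymptotics in deep learning}, arXiv:2008.02491 (2020).

\bibitem{EG} C. Esteve-Yag\"ue and B. Geshkovski, \emph{Sparsity in long-time control of neural ODEs}, Systems Control Lett. 172 (2023), 105452; arXiv:2102.13566.

\bibitem{Gam} R. V. Gamkrelidze, \emph{Principles of Optimal Control Theory}, Plenum Press, 1978.

\bibitem{Gawade} P. Gawade, K. Fischer, G. Wolf and E. Szczurek, \emph{A closed form depth-width law for neural collapse in deep linear networks}, arXiv:2610.21820 (2026).

\bibitem{HS} H. He and W. J. Su, \emph{A law of data separation in deep learning}, Proc. Natl. Acad. Sci. USA 120 (2023), e2221704120.

\bibitem{He} K. He, X. Zhang, S. Ren and J. Sun, \emph{Deep residual learning for image recognition}, CVPR (2016), 770--778.

\bibitem{IS} S. Ioffe and C. Szegedy, \emph{Batch normalization: accelerating deep network training by reducing internal covariate shift}, ICML (2015), 448--456.

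\bibitem{LLS} Q. Li, T. Lin and Z. Shen, \emph{Deep learning via dynamical systems: an approximation perspective}, J. Eur. Math. Soc. 25 (2023), 1671--1709.

\bibitem{Owhadi} H. Owhadi, \emph{Do ideas have shape? Idea registration as the continuous limit of artificial neural networks}, Physica D 444 (2023), 133592.

\bibitem{PC} L. Pan and X. Cao, \emph{Towards understanding neural collapse: the effects of batch normalization and weight decay}, arXiv:2309.04644 (2023).

\bibitem{PHD} V. Papyan, X. Y. Han and D. L. Donoho, \emph{Prevalence of neural collapse during the terminal phase of deep learning training}, Proc. Natl. Acad. Sci. USA 117 (2020), 24652--24663.

\bibitem{Radner} R. Radner, \emph{Paths of economic growth that are optimal with regard only to final states: a turnpike theorem}, Rev. Econom. Stud. 28 (1961), 98--104.

\bibitem{RZ} D. Ruiz-Balet and E. Zuazua, \emph{Neural ODE control for classification, approximation, and transport}, SIAM Rev. 65 (2023), 735--773.

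\bibitem{Shi} C. Shi, L. Pan and I. Dokmani\'c, \emph{Spring-block theory of feature learning in deep neural networks}, arXiv:2407.19353 (2024).

\bibitem{SLM} P. S\'uken\'ik, C. H. Lampert and M. Mondelli, \emph{Neural collapse is globally optimal in deep regularized ResNets and transformers}, Adv. Neural Inf. Process. Syst. 38; arXiv:2505.15239 (2025).

\bibitem{Wang} P. Wang, X. Li, C. Yaras, Z. Zhu, L. Balzano, W. Hu and Q. Qu, \emph{Understanding deep representation learning via layerwise feature compression and discrimination}, J. Mach. Learn. Res. 26 (2025), no. 220.

\bibitem{WGZ} S. Wang, K. Gai and S. Zhang, \emph{Progressive feedforward collapse of ResNet training}, arXiv:2405.00985 (2024).

\bibitem{Yaras} C. Yaras, P. Wang, W. Hu, Z. Zhu, L. Balzano and Q. Qu, \emph{The law of parsimony in gradient descent for learning deep linear networks}, arXiv:2306.01154 (2023).

\end{thebibliography}

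\end{document}
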